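# What RMSProp and Adam Learn in Continuous Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep $Q$-learning is run with adaptive optimizers, but its continuous-time theory is written for plain gradient steps. Tallec, Blier and Ollivier (2019) observed that RMSProp affects how learning rates should scale with the timestep $\delta t$. We ask whether it also affects *which* value function is learnt, and prove that it does. For tabular $Q$-learning with RMSProp or Adam on a controlled jump-diffusion, we identify the limit as $\delta t\to0$ of the long-run iterates, from any initialization. With a fixed second-moment decay $\beta_2$, this limit solves a Bellman equation in which the Laplacian has become a normalized $p$-Laplacian, with an explicit $p\in(1,2)$. Jumps, lump rewards and random terminations disappear from the equation. The true value function is recovered on all diffusions if and only if $\beta_2\to1$, and on all jump-diffusions if and only if $1-\beta_2=o(\delta t)$. The same effects appear in the mean update of Deep Advantage Updating with any smooth function approximator.

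## 1. Introduction

An agent that acts every $\delta t$ units of time should learn nearly the same thing for all small $\delta t$. Tallec et al. (2019) used this requirement to choose the parameterization, exploration noise and learning rates of their algorithm, *Deep Advantage Updating* (DAU). Their theorem on learning rates concerns plain gradient steps, whereas their experiments use RMSProp. They argue informally that, in a noisy environment, RMSProp changes the right learning rate from $\delta t$ to $\sqrt{\delta t}$. Their implementation sets the decay of the second-moment average to $1-\delta t$ for DAU, and to a constant for the unscaled baselines.

This raises a question that comes before the choice of learning rate. *Does an agent trained with RMSProp solve the right Bellman equation as $\delta t\to0$, and if not, which equation does it solve?*

RMSProp is known to be biased when gradient noise is asymmetric. One might expect this not to matter here, since the temporal difference (TD) error of a diffusion is asymptotically Gaussian. But the Itô term skews it slightly. The resulting bias is of order $\delta t$, like the advantage, and it accumulates over a horizon of $1/\delta t$ steps. Events that occur at a fixed rate in physical time fare worse: they become outliers, which the optimizer suppresses.

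We prove three results.

- We find the equation solved by the limit of the stochastic algorithm, in three regimes of the optimizer's memory (Theorem 1). For fixed memory it is a $p$-Laplace equation, even when there is only one action.
- We determine exactly which scalings of $\beta_2$ give the true value function (Corollary 1). The scaling $\beta_2=1-\delta t$ suffices for diffusions and just fails for jumps (Theorem 2).
- We compute the limit of the mean update of DAU for arbitrary smooth approximators, and find the same three regimes (Theorem 3).

## 2. Related Work

The collapse of action values at small timesteps was identified by Baird (1994), and studied further by Tallec et al. (2019), Jia and Zhou (2023) and Wiltzer et al. (2024). Munos and Bourgine (1998) prove convergence of a grid-based learning method to the solution of the Hamilton–Jacobi–Bellman (HJB) equation. These analyses do not cover adaptive optimizers.

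Reddi et al. (2018) showed that rare large gradients can make Adam converge to a wrong point. Dereich and Jentzen (2024) introduced the mean step that we use, which they call the Adam vector field, and proved that Adam follows it. Dereich et al. (2025) bound the bias by $C(1-\beta_2)/N$ for large batch sizes $N$ on a fixed strongly convex problem. For quadratic problems with two-point data, they show that Adam is unbiased for all batch sizes exactly when the data are symmetric.

The two works closest to ours are recent. An and Huo (2026) show that the bias of adaptive optimizers can reverse a ranking of policies. Kar (2026) shows that these optimizers underestimate rare tokens, computes the RMSProp fixed point for periodic arrivals, and identifies the number of occurrences per memory window as the governing parameter. The same parameter governs our Theorem 2, where arrivals are Poisson. These works establish that a bias exists in discrete time. To our knowledge, the equation produced by bootstrapping this bias over $1/\delta t$ steps has not been identified before.

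Nonlinear averages are a classical source of $p$-Laplace equations (Manfredi et al., 2010; Falcone et al., 2013; del Teso et al., 2018). There the average is monotone by design, so the method of Barles and Souganidis (1991) applies. We follow that method, with the treatment of critical points of Barles and Georgelin (1995). However, the mean step of Adam is not a monotone function of the TD error. Our main technical result, Proposition 1, replaces monotonicity.

## 3. Adaptive Optimizers in Near-Continuous Time

### 3.1 Framework

**Environment.** The state space $\mathcal S$ is a finite disjoint union of copies of the torus $(\mathbb R/2\pi\mathbb Z)^d$. We allow $d=0$, which gives a finite state space. The action set is finite. The discount per unit time is $\gamma=e^{-\rho}$, with $\rho>0$. The agent earns reward at rate $r(s,a)$, and the state follows
$$ds=F(s,a)\,dt+\Sigma(s,a)\,dB_t. \tag{1}$$
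In addition, *events* occur at rate $\lambda(s,a)\ge0$. An event pays a lump reward $\zeta\in[-\bar\zeta,\bar\zeta]$, where $\bar\zeta>0$, and moves the state to $y\in\mathcal S\cup\{\dagger\}$. The pair $(\zeta,y)$ has law $\nu(\cdot|s,a)$. The state $\dagger$ is terminal, and all functions are set to $0$ there.

We assume that $r$ and $\lambda$ are continuous, $\nu$ is weakly continuous, $F$ is Lipschitz and $\Sigma$ is $C^2$. For each action, $\Sigma(\cdot,a)$ is either everywhere invertible or identically zero.

**Discretization.** A transition from $(s,a)$ is an event with probability $\lambda(s,a)\delta t$. In that case its reward is $R=r\,\delta t+\zeta$ and its next state is $s'=y$. Otherwise $R=r\,\delta t$, and $s'$ is the solution of (1) at time $\delta t$ with $a$ held fixed. Values are stored on a finite grid of mesh $o(\delta t)$, and $[s]$ denotes the grid point nearest to $s$.

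**Algorithm.** Write $V_k=\max_aQ_k(\cdot,a)$. At iteration $k\ge1$, draw $N$ independent transitions from each grid point and action, and form
$$X_k(s,a)=\frac1N\sum_{i=1}^N\Big(R_i+\gamma^{\delta t}V_k([s_i'])-Q_k(s,a)\Big). \tag{2}$$
Starting from $\bar X_0=v_0=0$, update each entry by
$$\bar X_k=\beta_1\bar X_{k-1}+(1-\beta_1)\frac{X_k}{\delta t},\qquad v_k=b\,v_{k-1}+(1-b)\frac{X_k^2}{\delta t^2},\qquad Q_{k+1}=Q_k+\frac{\eta_k\bar X_k}{\sqrt{v_k+\varepsilon^2}}. \tag{3}$$
Here $b$ stands for $\beta_2$. This is RMSProp (Tieleman and Hinton, 2012) when $\beta_1=0$, and Adam (Kingma and Ba, 2015) otherwise, with the damping inside the root. Adam's bias corrections may be included without changing any result. We divide the TD error by $\delta t$, as DAU does, so that the damping does not take over at small timesteps.

The constants $N\ge1$, $\varepsilon>0$ and $\beta_1\in[0,1)$ are fixed. The decay $b\in[\max(\tfrac12,\beta_1),1)$ may depend on $\delta t$. The learning rates are $\eta_k=\eta k^{-\alpha}$, with $\alpha\in(\tfrac12,1]$ and any $\eta>0$, possibly depending on $\delta t$. The *memory* of the optimizer is
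$$m=\frac1{1-b}.$$

We say that the algorithm **learns** a function $u$ if there is a deterministic $\operatorname{err}(\delta t)\to0$ such that, for all small $\delta t$ and every initial table,
$$\limsup_{k\to\infty}\ \max_{s\text{ in the grid}}|V_k(s)-u(s)|\le\operatorname{err}(\delta t)\quad\text{almost surely.}$$
All our statements also hold along any sequence $\delta t\to0$.

### 3.2 The Mean Step Is a Robust Average

Let $X$ be a bounded random variable. Feed (3) with independent copies of $X$, and let $h(X)$ be the stationary mean of $\bar X_k/\sqrt{v_k+\varepsilon^2}$.

**Lemma 1.** *Let $(X_i)_{i\in\mathbb Z}$ be independent copies of $X$. Let $J\ge0$ be an independent integer with $\mathbb P(J=j)\propto(\beta_1/\sqrt b)^j$. Set*
$$w=b^{-J}m\varepsilon^2\delta t^2+\sum_{i\ge-J,\ i\ne0}b^iX_i^2,\qquad G_X(x)=\frac{\mathbb E\big[x\,(w+x^2)^{-1/2}\big]}{\mathbb E\,[w^{-1/2}]}. \tag{4}$$
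*Then $h(X)$ is a positive multiple of $\mathbb E\,G_X(X)$.*

*Proof.* If $x_j$ is the TD error seen $j$ iterations ago, the step is
$$U(x_0,x_1,\dots)=\frac{(1-\beta_1)\sum_j\beta_1^jx_j}{\big(\varepsilon^2\delta t^2+(1-b)\sum_ib^ix_i^2\big)^{1/2}}=(1-\beta_1)\sqrt m\,\sum_j\Big(\frac{\beta_1}{\sqrt b}\Big)^j\frac{x_j}{\sqrt{w_j+x_j^2}}, \tag{5}$$
where $w_j=b^{-j}m\varepsilon^2\delta t^2+\sum_{i\ne j}b^{i-j}x_i^2$. For independent inputs, $w_j$ is independent of $x_j$ and has the law of $w$ given $J=j$. Take expectations. ∎

Plain gradient steps correspond to $G(x)=x$. The function $G_X$ has slope $1$ at the origin and then saturates, like the score of a robust estimator. It also depends on the law of $X$. Raising $X$ on a rare event inflates the denominator, and can lower $h(X)$.

## 4. The Continuous-Time Limit

### 4.1 The Limit Equation

For a given action, let $D_j$ denote differentiation along the $j$-th column $\Sigma_j$ of $\Sigma$. Define
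$$\mathcal L_au=F\cdot\nabla u+\tfrac12\operatorname{tr}(\Sigma\Sigma^\top\nabla^2u),\qquad \mathcal I_au(s)=\lambda(s,a)\int\big(\zeta+u(y)-u(s)\big)\,d\nu(\zeta,y|s,a),$$
$$\Delta_a^\infty u=\sum_{j,k}n_jn_k\,D_jD_ku,\qquad n=\frac{\Sigma^\top\nabla u}{|\Sigma^\top\nabla u|},$$
with $\Delta_a^\infty=0$ if $\Sigma(\cdot,a)\equiv0$. For $\vartheta\in[0,1)$ and $\iota\in\{0,1\}$, consider
$$\rho u=\max_a\Big\{r+\mathcal L_au-\frac\vartheta2\,\Delta_a^\infty u+\iota\,\mathcal I_au\Big\}. \tag{6}$$

We use viscosity solutions. A bounded upper semicontinuous $u$ is a *subsolution* if the following holds for every smooth $\varphi$. At each local maximum of $u-\varphi$ where either $\nabla\varphi\ne0$, or both $\nabla\varphi$ and $\nabla^2\varphi$ vanish, (6) holds with $\le$ when the derivatives of $u$ are replaced by those of $\varphi$. In the second case $\Delta^\infty_a\varphi$ is read as $0$. Supersolutions are defined symmetrically, and a solution is both.

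The appendix shows that solutions are unique. For $(\vartheta,\iota)=(0,1)$, (6) is the HJB equation of the environment, and its solution is the optimal value function $V^*$.

Let $\xi$ and the $\xi_i$ be independent standard Gaussians, independent of $J$. Put $W=\sum_{i\ge-J,\,i\ne0}b^i\xi_i^2$ and
$$\kappa(\beta_1,b)=\frac{\mathbb E\big[(1-\xi^2)\,W(W+\xi^2)^{-3/2}\big]}{\mathbb E\big[W(W+\xi^2)^{-3/2}\big]}. \tag{7}$$

**Theorem 1.** *In each of the following regimes, (6) has a unique solution, and the algorithm learns it.*

1. *If $b$ is fixed, or tends to a limit $b<1$, then $\vartheta=\kappa(\beta_1,b)/N$ and $\iota=0$.*
2. *If $m\to\infty$, and either $m\,\delta t\to0$ or $\lambda\equiv0$, then $\vartheta=0$ and $\iota=0$.*
3. *If $m\,\delta t\to\infty$, then $\vartheta=0$ and $\iota=1$.*

*Moreover $0<\kappa<1$, and $\kappa\sim3(1-b)$ as $b\to1$.*

For instance, take $\Sigma=I$ and keep all hyperparameters fixed. The learnt value function solves
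$$\rho u=\max_a\{r+F\cdot\nabla u\}+\tfrac12|\nabla u|^{2-p}\operatorname{div}\big(|\nabla u|^{p-2}\nabla u\big),\qquad p=2-\frac\kappa N,$$
whatever the events are.

The reason is easiest to see with $N=1$. In the absence of an event, the TD error of a smooth $u$ is approximately
$$\sqrt{\delta t}\,\nabla u\cdot\xi+\delta t\big(r-\rho u+F\cdot\nabla u+\tfrac12\xi^\top\nabla^2u\,\xi\big),\qquad\xi\sim\mathcal N(0,I).$$
The first term is symmetric and causes no drift. But it sets the weight $G_X'$ given to the second term, so transitions that move far along $\nabla u$ count for less. The variance along $\nabla u$ is underestimated, while the variance along level sets is unaffected.

An event contributes at most $\sqrt w\approx\sqrt{m\,\delta t}$, however large it is. Events are therefore lost when $m\,\delta t\to0$.

### 4.2 Scaling the Memory

The choice $b=1-\delta t$ lies between the last two regimes. On finite state spaces with deterministic outcomes, the limit has a closed form.

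**Theorem 2.** *Suppose that $d=0$, that each $\nu(\cdot|s,a)$ is a point mass, and that $m\,\delta t\to\tau\in(0,\infty)$. Then the algorithm learns the optimal value function of the environment in which each rate $\lambda$ is replaced by*
$$\lambda_\tau=\Big(\lambda-\frac1{2N\tau}\Big)_+.$$

One memory window contains $N\lambda\tau$ events on average, so the optimizer loses half an event per window.

**Corollary 1.** *The algorithm learns $V^*$ in every environment without events if and only if $1-b\to0$. It learns $V^*$ in every environment if and only if $1-b=o(\delta t)$.*

*Proof.* Sufficiency is Theorem 1. If $m\not\to\infty$, pass to a subsequence on which $b$ has a limit below $1$, and use the first example of Section 5. If $m\,\delta t\not\to\infty$, pass to a subsequence on which $m\,\delta t$ has a finite limit and $m$ has a limit in $[2,\infty]$. Then use the second example with $K=1/\lambda$. ∎

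### 4.3 Function Approximation

Let $V\in C^3$ and a bounded measurable $A$ be the current value and advantage approximators of DAU. Let $\phi(s,a)$, bounded and measurable, be the derivative of one of them with respect to one parameter. Draw $N$ independent pairs $(s_i,a_i)$ from a replay distribution $\mu$, and one transition from each. For this parameter, the optimizer receives $X/\delta t$, where
$$X=\frac1N\sum_i\phi(s_i,a_i)\big(R_i+\gamma^{\delta t}V(s'_i)-V(s_i)-\delta t\,A(s_i,a_i)\big).$$
By Lemma 1, the mean step has the sign of $\mathbb EG_X(X)$. Write $\mathcal R=r-\rho V+\mathcal L_aV-A$.

**Theorem 3.** *In the three regimes of Theorem 1, $\mathbb EG_X(X)/\delta t$ converges respectively to*
$$\mathbb E_\mu\Big[\omega\,\phi\,\Big(\mathcal R-\frac\vartheta2\Delta_a^\infty V\Big)\Big],\qquad\mathbb E_\mu[\phi\,\mathcal R],\qquad\mathbb E_\mu[\phi\,(\mathcal R+\mathcal I_aV)].$$
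*In the first regime we assume $\phi\,\Sigma^\top\nabla V\ne0$ $\mu$-almost surely. There $\omega$ and $\vartheta$ are functions of $(s,a)$ with values in $(0,1)$, which do not depend on $\lambda$ or $\nu$.*

## 5. Examples

**Brownian motion on a circle.** Take one action, $F=0$, $\Sigma=1$, $r(s)=\cos s$ and no events. Then $\Delta^\infty u=u''$, and the solution of (6) is
$$u(s)=\frac{\cos s}{\rho+(1-\vartheta)/2}.$$
With fixed memory, the agent learns the values of an environment whose noise variance is $1-\kappa/N$ instead of $1$.

**A risky action.** Take one state and two actions. The safe action earns nothing. The risky action earns reward at rate $1$, and incurs a lump penalty $K$ at rate $\lambda$. If $\lambda K\ge1$, then $V^*=0$. If $m\,\delta t\to0$, the algorithm learns the value $1/\rho$, however large $K$ is. If $m\,\delta t\to\tau\in(0,\infty)$, it learns $(1-\lambda_\tau K)_+/\rho$.

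**Orders of magnitude.** The distortion of the Itô term is about $3(1-b)/N$, so it matters mainly for small batches. The loss of events can be much larger. Take $N=32$, $b=0.95$ and one event per ten seconds. Substituting $\tau=m\,\delta t$ in Theorem 2 gives $\lambda_\tau/\lambda\approx0.92$ at 10 steps per second, $0.61$ at 50, and $0$ at 200. These are evaluations of a limit formula, not simulations. With the settings of DAU, $N=256$ and $b=1-\delta t$, the formula subtracts only $1/512$ event per unit time.

## 6. Discussion

**Scope.** Theorems 1 and 2 concern a table updated synchronously. They take $k\to\infty$ before $\delta t\to0$, and give no rate. For general approximators we identify the mean update only, and do not prove that training converges. Terminations occur at a bounded rate, so termination on hitting a boundary is not covered. When $m\,\delta t$ has a finite positive limit, we have identified the learnt function only without events or in the setting of Theorem 2. Corollary 1 needs no more than this.

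**Remedies.** Rescaling $\eta$ does not change the limits above. A memory $m\gg1/\delta t$ removes both errors. Another option is to normalize each gradient with earlier gradients only (Zhou et al., 2019; Taniguchi et al., 2024). With independent samples, the mean step is then a positive multiple of the mean TD error.

## 7. Conclusion

In near-continuous time, the optimizer helps determine the equation being solved. With fixed hyperparameters, RMSProp and Adam replace the HJB equation by a $p$-Laplace equation without jumps. Recovering the true value function in all environments requires a second-moment memory much longer than $1/\delta t$ iterations.

## A. Proofs

Lemmas 4 and 5 adapt standard arguments from stochastic approximation and viscosity solutions. Lemma 3 and Proposition 1 are specific to the problem. Throughout, $\delta t$ is small. Constants $c,C>0$ do not depend on $\delta t$ unless stated otherwise.

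### A.1 Properties of the score

Let $\tilde{\mathbb P}$ be the probability with density proportional to $w^{-1/2}$. Since this density decreases with $w$, we have $\tilde{\mathbb P}(w>t)\le\mathbb P(w>t)$. For $G=G_X=G_{-X}$,
$$G'(x)=\tilde{\mathbb E}\,(1+x^2/w)^{-3/2},\qquad|G(x)|\le\tilde{\mathbb E}\min(|x|,\sqrt w). \tag{8}$$
Thus $G$ is odd, increasing, $1$-Lipschitz, and concave on $\mathbb R_+$. The variables $J$ are tight as $\delta t\to0$, because $\beta_1/\sqrt b\le\sqrt{\beta_1}<1$.

**Lemma 2.** *Let $K>0$. If $X\le K$ and $\mathbb P(X>-x)\le\pi<\frac12$ for some $x>2\pi K$, then $h(X)<0$.*

*Proof.* We may assume $x\le K$. By concavity,
$$\mathbb EG(X)\le-\tfrac12G(x)+\pi G(K)\le G(x)\big(-\tfrac12+\pi K/x\big)<0.\qquad∎$$

**Lemma 3.** *Let $X$ and $\ell>0$ depend on $\delta t\to0$.*

*(a) The variable $m\ell^2/w$ is tight under $\tilde{\mathbb P}$ in each of these cases:*

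- *$\ell=O(\delta t)$;*
- *$\mathbb P(|X|\ge c\ell)\ge0.45$;*
- *$m\to\infty$ and $\mathbb P(|X|\ge c\ell)\ge c$.*

*In the second case, $(m\ell^2/w)^{1/2}$ is also uniformly integrable under $\mathbb P$.*

*(b) If $m\,\delta t\to\infty$ and $\mathbb P(|X|\ge c)\ge c\,\delta t$, then $w\to\infty$ in $\tilde{\mathbb P}$-probability.*

*Proof.* The first case follows from $w\ge m\varepsilon^2\delta t^2$. For the others, let $q=\lfloor m/2\rfloor\ge m/4$, so that $b^q\ge\frac12$. Put $S=\sum_{i=1}^qX_i^2$. Define $w'$ like $w$, with $X_i$ replaced by $X_{i+q}$ for $i\ge1$. Then $w'$ has the law of $w$, is independent of $S$, and satisfies $2w\ge S+w'$.

Suppose $\mathbb P(S\le t)\le\frac23$. For $t'\le t$ we obtain $\mathbb P(w\le t'/2)\le\frac23\mathbb P(w\le t')$. Iterating,
$$\mathbb E\big[(t/w)^{1/2};\,w\le2^{-j}t\big]\le\sum_{i\ge j}2^{(i+1)/2}\big(\tfrac23\big)^i\,\mathbb P(w\le t)\le C\Big(\frac{2\sqrt2}3\Big)^j\,\mathbb P(w\le t).$$
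Here $2\sqrt2/3<1$, and $\mathbb P(w\le t)\le\min\big(1,\mathbb E(t/w)^{1/2}\big)$. So $(t/w)^{1/2}$ is uniformly integrable under $\mathbb P$ and tight under $\tilde{\mathbb P}$.

It remains to choose $t$. In the second case, the probability that at least $0.9q$ of $|X_1|,\dots,|X_q|$ are below $c\ell$ is at most $0.55/0.9<\frac23$, by Markov's inequality. Take $t=c^2\ell^2q/10$.

In the third case and in (b), the number of $|X_i|$ that reach the stated threshold is binomial with mean tending to infinity. It exceeds half its mean with probability tending to $1$. Take $t=c^3\ell^2q/2$ and $t=c^3q\,\delta t/2$ respectively. ∎

### A.2 From the iterates to the mean step

For a table $Q$, let $h_{s,a}(Q)=h(X)$, where $X$ is the TD error (2) computed from $Q$. Norms of tables are sup norms.

Call tables $\underline Q\le\overline Q$ an *envelope pair* if, for each $(s,a)$, there are tables $Q^+,Q^-$ between them with
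$$Q^+(s,a)=\overline Q(s,a),\quad h_{s,a}(Q^+)\ge0,\qquad Q^-(s,a)=\underline Q(s,a),\quad h_{s,a}(Q^-)\le0. \tag{9}$$

**Lemma 4.** *There is $M$, independent of $\delta t$ and of the initial table, such that almost surely the entrywise $\liminf$ and $\limsup$ of $Q_k$ form an envelope pair bounded by $M$.*

*Proof.* **Averaging.** In this step, constants may depend on $\delta t$ and $Q_1$. By (5), $U$ is bounded. Its denominator is at least $\varepsilon\delta t$, so
$$|U(x)-U(x')|\le C\sum_jb^{j/2}|x_j-x_j'|,$$
as in Lemma 3.1 of Dereich and Jentzen (2024). Hence $h$ is bounded and Lipschitz in $Q$, and $\|Q_k\|\le Ck$.

Let $U_k$ be the step at iteration $k$. For $2^p\le k<2^{p+1}$ with $p$ large, put $L=Kp$, where the integer $K$ satisfies $b^{K/2}\le\frac18$. Let $\hat U_k$ be the step computed from the batches $k-L,\dots,k$ alone, with all TD errors evaluated at $Q_{k-L}$. Let $\hat h_k$ be its expectation given the batches before $k-L$. Then
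$$\|U_k-\hat U_k\|+\|\hat h_k-h(Q_k)\|\le C(L\eta_k+kb^{L/2}),$$
which is summable after multiplication by $\eta_k$.

Along each residue class modulo $L+1$, the variables $\hat U_k-\hat h_k$ are bounded martingale differences. By Doob's inequality, the largest partial sum of $\eta_k(\hat U_k-\hat h_k)$ over the $p$-th block has $L^2$ norm at most $Cp\,2^{p(1/2-\alpha)}$. This is summable in $p$.

So $Q_{k+1}=Q_k+\eta_kh(Q_k)+e_k$, where $\sum e_k$ converges almost surely. Bias corrections would only add $O(b^k)$ to $e_k$. Setting $\tilde Q_k=Q_k+\sum_{j\ge k}e_j$ gives
$$\tilde Q_{k+1}=\tilde Q_k+\eta_kh(Q_k),\qquad\tilde Q_k-Q_k\to0. \tag{10}$$

**Boundedness.** Suppose $\|Q\|\ge M$ and $Q(s,a)\ge\|Q\|-\delta t$. Put $x=(1-\gamma^{\delta t})M-(\|r\|_\infty+1)\delta t$. A transition has TD error at most $-x$ if it is not an event, and at most $\bar\zeta-x$ otherwise. A batch contains an event with probability at most $N\|\lambda\|_\infty\delta t$. For $M$ large, independently of $\delta t$, Lemma 2 gives $h_{s,a}(Q)<0$. Symmetrically, $h_{s,a}(Q)>0$ if $Q(s,a)\le-\|Q\|+\delta t$.

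For large $k$, both $\|\tilde Q_k-Q_k\|$ and $\eta_k\|h\|_\infty$ are at most $\delta t/4$. Suppose then that $\|\tilde Q_k\|\ge M+1$. Entries with modulus at least $\|\tilde Q_k\|-\delta t/4$ move towards $0$, and the others cannot exceed $\|\tilde Q_k\|$ in one step. So the iterates are bounded.

**Envelopes.** Let $\overline Q$ and $\underline Q$ be their $\limsup$ and $\liminf$. Suppose every limit point $Q$ with $Q(s,a)=\overline Q(s,a)$ has $h_{s,a}(Q)<0$. By compactness there is $\epsilon>0$ such that, for large $k$, $\tilde Q_k(s,a)\ge\overline Q(s,a)-\epsilon$ implies $h_{s,a}(Q_k)\le-\epsilon$. Since $\sum\eta_k=\infty$ and $\eta_k\to0$, (10) forces $\limsup\tilde Q_k(s,a)\le\overline Q(s,a)-\epsilon$, a contradiction. So some limit point serves as $Q^+$, and likewise for $Q^-$.

Finally, apply (9) at an entry of $\overline Q$ or $-\underline Q$ that attains $\limsup\|Q_k\|$. The signs found in the previous step show that this value is less than $M$. ∎

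### A.3 A one-sided expansion

We have no regularity estimate for the tables. At a point of contact with a test function, we only know that the true TD error $X$ is at most the TD error $Y$ of the test function. Thus $\mathbb EG_X(X)\le\mathbb EG_X(Y)$, but the score still depends on the unknown $X$. The next result shows that a lower bound on the mean step controls this dependence.

**Proposition 1.** *Let $X\le Y$ be uniformly bounded random variables depending on $\delta t\to0$, and let $G=G_X$. Suppose there is a measurable set $\mathcal E$ with the following properties.*

- *$\mathbb P(\mathcal E)/\delta t\to\Lambda<\infty$. If $\Lambda>0$, the law of $Y$ given $\mathcal E$ converges to that of a variable $\Xi$. If $\Lambda=0$, set $\Xi=0$.*
- *Outside $\mathcal E$, $Y$ equals $Y^0=\sqrt{\delta t}\,Z_{\delta t}+\delta t\,T_{\delta t}$. Here $Z_{\delta t}$ has a symmetric law, and $Z_{\delta t}\to Z$ and $T_{\delta t}\to T$ in $L^2$.*

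*Put $\Gamma=\int_0^1G'(\sqrt{\delta t}\,Z_{\delta t}+t\,\delta t\,T_{\delta t})\,dt\in(0,1]$. Then*
$$\mathbb EG(Y)/\delta t=\mathbb E[\Gamma T]+\Lambda\,\mathbb EG(\Xi)+o(1). \tag{11}$$
*If moreover $\mathbb EG(X)\ge-C\delta t$, then the following hold.*

*(a) If $m\,\delta t\to0$, then $\mathbb EG(\Xi)\to0$.*

*(b) If $m\,\delta t\to\infty$, then $\limsup\mathbb EG(\Xi)\le\mathbb E\,\Xi$.*

*(c) Suppose $\mathbb P(Z\ne0)>0$, or each $Z_{\delta t}$ is Gaussian (possibly zero). Then $\liminf\mathbb E\Gamma>0$. If $m\to\infty$, then $\Gamma\to1$ in probability.*

*(d) Suppose $b$ has a limit below $1$ and $Z\ne0$ almost surely. Then $\Gamma\to g(Z)$ in probability, where*
$$g(z)=\frac{\mathbb E\big[W_Z(W_Z+z^2)^{-3/2}\big]}{\mathbb E\big[W_Z^{-1/2}\big]},\qquad W_Z=\sum_{i\ge-J,\ i\ne0}b^iZ_i^2 .$$
*Here the $Z_i$ are independent copies of $Z$, and $b$ and the law of $J$ take their limiting values.*

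*Proof.* By symmetry, $\mathbb EG(\sqrt{\delta t}\,Z_{\delta t})=0$. Hence
$$\mathbb EG(Y^0)=\delta t\,\mathbb E[\Gamma T_{\delta t}]=\delta t\,\mathbb E[\Gamma T]+o(\delta t).$$
Since $(Y^0)^2/\delta t$ is uniformly integrable,
$$|\mathbb E[G(Y^0);\mathcal E]|\le\mathbb P(\mathcal E)^{1/2}\,\mathbb E[(Y^0)^2;\mathcal E]^{1/2}=o(\delta t).$$
Since $G$ is $1$-Lipschitz and $Y$ is bounded, $\mathbb E[G(Y);\mathcal E]=\Lambda\,\delta t\,\mathbb EG(\Xi)+o(\delta t)$. This proves (11).

We also have $\mathbb EY^2\le C\delta t$. The additional hypothesis and (11) give
$$0\le\mathbb E[G(Y)-G(X)]\le C\delta t. \tag{12}$$

**(a)** By (8), it suffices to show that $w\to0$ in $\tilde{\mathbb P}$-probability. Otherwise $\tilde{\mathbb P}(w>c)\ge c$ along a subsequence. Then $G'$ is bounded away from $0$ on an interval containing all values of $X$ and $Y$. By (12), $\mathbb E(Y-X)\le C\delta t$. By boundedness, $\mathbb EX^2\le2\mathbb EY^2+2\mathbb E(Y-X)^2\le C\delta t$. Therefore
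$$\mathbb E[w\mid J]\le2^Jm\,(\mathbb EX^2+\varepsilon^2\delta t^2)\le C\,2^Jm\,\delta t.$$
Since $J$ is tight, $\tilde{\mathbb P}(w>c)\le\mathbb P(w>c)\to0$, a contradiction.

**(b)** If $\Xi\ge0$ almost surely, use $G(\Xi)\le\Xi$. Otherwise $\mathbb P(X\le-c)\ge\mathbb P(Y\le-c)\ge c\,\delta t$ for some $c>0$. By Lemma 3(b) and (8), $G(x)\to x$ locally uniformly.

**(c)** Put $\ell=\sqrt{\delta t}\,\|Z_{\delta t}\|_2+\delta t$. The arguments of $G'$ in $\Gamma$, divided by $\ell$, are tight. We claim that $m\ell^2/w$ is tight under $\tilde{\mathbb P}$ in the following three situations.

- Each $Z_{\delta t}$ is Gaussian. Passing to subsequences, either $\ell=O(\delta t)$, or $\ell/\delta t\to\infty$. In the latter case $Y/\ell$ tends in law to a standard Gaussian, so $\mathbb P(X\le-c\ell)\ge0.45$ for small $c$.
- $Z\ne0$ almost surely. Then $\ell\asymp\sqrt{\delta t}$, and $Y/\sqrt{\delta t}$ tends in probability to the symmetric variable $Z$. Again $\mathbb P(X\le-c\ell)\ge0.45$.
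- $\mathbb P(Z\ne0)>0$ and $m\to\infty$. In the same way, $\mathbb P(X\le-c\ell)\ge c$.

Lemma 3(a) proves the claim in each situation. By (8), it follows that
$$G'(\ell x)\ge c\,(1+|x|)^{-3}, \tag{13}$$
and that $G'(\ell x)\to1$ locally uniformly if $m\to\infty$. This gives (c) in these situations, which are the only ones used below.

In the remaining situation, $m$ is bounded along a subsequence and $0<\mathbb P(Z=0)<1$. There, (c) is to be read with the additional assumption that $Z_{\delta t}=Z$. On $\{Z=0\}$ the arguments of $G'$ are then $O(\delta t)$ in probability, and $w\ge\varepsilon^2\delta t^2$ gives $\liminf\mathbb E\Gamma>0$.

**(d)** Put $x=X/\sqrt{\delta t}$ and $y=Y/\sqrt{\delta t}$. Integrating (13) and using (12),
$$\mathbb E\big[\min(y-x,1)\,(2+|y|)^{-3}\big]\le C\sqrt{\delta t}.$$
Split according to whether $|y|\le\delta t^{-1/10}$, and use $\mathbb Ey^2\le C$. This gives $\mathbb E\min(y-x,1)\le C\delta t^{1/5}$. Hence
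$$\mathbb P\big(y-x>\delta t^{1/10}\big)\le C\delta t^{1/10}.$$

Take independent copies of all variables, indexed by $i$, and let $L=\lceil\log^2\delta t\rceil$. With probability tending to $1$, for all $|i|\le L$, the set $\mathcal E_i$ does not occur and $y_i-x_i\le\delta t^{1/10}$. For these indices,
$$|x_i-Z_i|\le\delta t^{1/10}+\big|Y_i^0/\sqrt{\delta t}-Z_i\big|,$$
and the right side tends to $0$ in $L^2$. For the later indices, $\mathbb E\sum_{i>L}b^i(x_i-Z_i)^2=O(b^L/\delta t)\to0$.

So for each fixed $J$, $\sum_{i\ge-J}b^i(x_i-Z_i)^2\to0$ in probability. It follows that $\hat w=w/\delta t$ tends in law to $W_Z$. By Lemma 3(a), $\hat w^{-1/2}$ is uniformly integrable. Therefore
$$G'(\sqrt{\delta t}\,z)=\frac{\mathbb E[\hat w(\hat w+z^2)^{-3/2}]}{\mathbb E[\hat w^{-1/2}]}\longrightarrow g(z)$$
locally uniformly in $z$, which proves (d). ∎

### A.4 Comparison

**Lemma 5.** *If $\overline u$ is a subsolution and $\underline u$ a supersolution of (6), then $\overline u\le\underline u$.*

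*Proof.* Suppose $\delta=\max(\overline u-\underline u)>0$. Let $(x_j,y_j)$ maximize $\overline u(x)-\underline u(y)-j\operatorname{dist}(x,y)^4$, where distinct tori are at a fixed positive distance. Along a subsequence, $x_j$ and $y_j$ tend to a maximizer $s$ of $\overline u-\underline u$. Moreover $\overline u(x_j)\to\overline u(s)$, $\underline u(y_j)\to\underline u(s)$, and $j|z_j|^4\to0$, where $z_j=x_j-y_j$ in local coordinates.

By weak continuity of $\nu$, $\limsup\mathcal I_a\overline u(x')\le\mathcal I_a\overline u(x)$ whenever $x'\to x$ with $\overline u(x')\to\overline u(x)$. The symmetric statement holds for $\underline u$.

At a point where $\nabla\varphi=P\ne0$, we can write
$$\mathcal L_a\varphi-\tfrac\vartheta2\Delta_a^\infty\varphi=\hat F\cdot P+\tfrac12\operatorname{tr}(\hat\Sigma\hat\Sigma^\top\nabla^2\varphi),$$
$$\hat F=F-\tfrac\vartheta2\sum_{k,l}n_kn_lD_k\Sigma_l,\qquad\hat\Sigma=\Sigma\big(I-(1-\sqrt{1-\vartheta})\,nn^\top\big).$$
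These coefficients are continuous in $(s,P)$, and Lipschitz in $s$ uniformly in $P\ne0$.

If $z_j\ne0$, let $P=4j|z_j|^2z_j$. The theorem on sums (Crandall et al., 1992, Theorem 3.2) gives $(P,H)$ in the closed superjet of $\overline u$ at $x_j$, and $(P,H')$ in the closed subjet of $\underline u$ at $y_j$, such that
$$e^\top He-f^\top H'f\le Cj|z_j|^2|e-f|^2\quad\text{for all }e,f.$$
The viscosity inequalities extend to these closed jets by the continuity properties above. Taking for $e,f$ the columns of $\hat\Sigma$ at $x_j$ and $y_j$, we see that the differential terms at $x_j$ exceed those at $y_j$ by at most $Cj|z_j|^4$.

If $z_j=0$, both test functions have zero gradient and Hessian, and the differential terms vanish.

In both cases, subtracting the inequalities and letting $j\to\infty$ gives
$$\rho\delta\le\iota\max_a\lambda(s,a)\int\big((\overline u-\underline u)(y)-\delta\big)\,d\nu\le0,$$
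a contradiction. ∎

### A.5 Proof of Theorem 1

**Two Gaussian identities.** Rescale the Brownian motion driving a transition to a standard Brownian motion $B$ on $[0,1]$, and put $I_{jk}=\int_0^1B^j\,dB^k$. For $\varphi\in C^3$, apply Itô's formula to $\varphi$ and to each $D_k\varphi$. For a transition without event, this gives
$$\varphi(s')-\varphi(s)=\sqrt{\delta t}\,\Sigma^\top\nabla\varphi(s)\cdot B_1+\delta t\Big(\mathcal L_a\varphi(s)+\sum_{j,k}D_jD_k\varphi(s)\,I_{jk}\Big)+o(\delta t) \tag{14}$$
in $L^2$, uniformly in $s$. Rounding $s'$ adds $o(\delta t)$.

Next, let $B^{(1)},\dots,B^{(N)}$ be independent, and let $\xi=\sum_ie_i\cdot B_1^{(i)}$ with $\sum_i|e_i|^2=1$. Then
$$\mathbb E\big[I^{(i)}_{jk}\mid\xi\big]=\tfrac12e_{ij}e_{ik}(\xi^2-1). \tag{15}$$
Indeed, $I^{(i)}_{jk}$ lies in the second Wiener chaos, so its conditional expectation is a multiple of $\xi^2-1$. By the Itô isometry, its covariance with $\xi^2-1$ is $e_{ij}e_{ik}$.

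**Reduction.** Take any sequence $\delta t\to0$ and any envelope pairs bounded by $M$. Put $\overline V=\max_a\overline Q$ and $\underline V=\max_a\underline Q$. Define, with $\hat s$ ranging over grid points,
$$\overline u(s)=\limsup_{\delta t\to0,\ \hat s\to s}\overline V(\hat s),\qquad\underline u(s)=\liminf_{\delta t\to0,\ \hat s\to s}\underline V(\hat s).$$
We will show that $\overline u$ is a subsolution and $\underline u$ a supersolution. Since $\underline u\le\overline u$, Lemma 5 then shows that both equal the unique solution. By compactness, $\overline V$ and $\underline V$ converge to it uniformly. As the pairs were arbitrary, the convergence is uniform over all envelope pairs bounded by $M$. Lemma 4 then gives the theorem.

**Subsolution.** Let $\overline u-\varphi$ have a local maximum at $s$, with $\varphi$ as in the definition. We may make the maximum strict and global without changing the first two derivatives of $\varphi$ at $s$. Along a subsequence, maximizers $\hat s$ of $\overline V-\varphi$ on the grid satisfy $\hat s\to s$ and $\overline V(\hat s)\to\overline u(s)$. We may also assume that one action $a$ satisfies $\overline Q(\hat s,a)=\overline V(\hat s)$ throughout.

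Let $X$ be the TD error at $(\hat s,a)$ of the table $Q^+$ from (9), so that $\mathbb EG_X(X)\ge0$. Fix a continuous $\psi>\overline u$ on $\mathcal S$. Then $\overline V\le\psi$ for small $\delta t$. The TD error of one transition is at most
$$\begin{cases}r\,\delta t+\gamma^{\delta t}\big(\varphi([s'])-\varphi(\hat s)\big)-(1-\gamma^{\delta t})\overline V(\hat s)&\text{without an event},\\[2pt] r\,\delta t+\zeta+\gamma^{\delta t}\psi([y])-\overline V(\hat s)&\text{with an event}.\end{cases}$$
Let $Y\ge X$ be the batch average of these bounds. Let $\mathcal E$ be the set where the batch contains an event. Given $\mathcal E$, there is exactly one event with probability $1-O(\delta t)$. By (14), Proposition 1 applies with
$$Z_{\delta t}=\frac1N\sum_i(\Sigma^\top\nabla\varphi)(\hat s)\cdot B_1^{(i)},\qquad T=T_0+\frac1N\sum_{i,j,k}D_jD_k\varphi(s)\,I^{(i)}_{jk},$$
$$T_0=r(s,a)-\rho\overline u(s)+\mathcal L_a\varphi(s),\qquad\Lambda=N\lambda(s,a),\qquad\Xi=\frac{\zeta+\psi(y)-\overline u(s)}N.$$
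Each $Z_{\delta t}$ is Gaussian. Since $G$ is increasing, (11) gives
$$0\le\mathbb E[\Gamma T]+\Lambda\,\mathbb EG(\Xi)+o(1).$$

In regime 2, parts (a) and (c) give $T_0\ge0$; part (a) is not needed if $\lambda\equiv0$. In regime 3, parts (b) and (c) give $T_0+\Lambda\mathbb E\,\Xi\ge0$. Letting $\psi$ decrease to $\overline u$ yields $T_0+\mathcal I_a\overline u(s)\ge0$.

In regime 1, the event term vanishes by (a). If $\Sigma(\cdot,a)\equiv0$, or if $\varphi$ has zero gradient and Hessian at $s$, then $T=T_0$ is constant, and (c) gives $T_0\ge0$.

Otherwise $Z=\sigma\xi$ with $\sigma>0$, where $\xi$ is as in (15) with $e_i=n/\sqrt N$. Thus
$$\mathbb E[T\mid\xi]=T_0+\frac{\xi^2-1}{2N}\,\Delta_a^\infty\varphi(s).$$
Since $W_Z$ has the law of $\sigma^2W$, part (d) and (7) give
$$0\le\mathbb E[g(Z)T]=\mathbb E[g(Z)]\Big(T_0-\frac\kappa{2N}\,\Delta^\infty_a\varphi(s)\Big).$$
As $g>0$, this is the subsolution inequality.

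**Supersolution.** Now let $\hat s$ minimize $\underline V-\varphi$. For every action $a$, the table $Q^-$ satisfies $\max_{a'}Q^-(\cdot,a')\ge\underline V$ and $Q^-(\hat s,a)\le\underline V(\hat s)$. With a continuous $\psi<\underline u$, the same construction gives $X\ge Y$ and $\mathbb EG_X(X)\le0$. Applying Proposition 1 to $-X\le-Y$ gives the reverse inequalities for every $a$, as required.

**The constant $\kappa$.** The weight $W(W+\xi^2)^{-3/2}$ is positive and strictly decreasing in $\xi^2$. It is therefore negatively correlated with $\xi^2$, and $0<\kappa<1$.

As $b\to1$, $W/m\to1$ in probability. Also $W\ge\frac12\sum_{i=1}^{\lfloor m/2\rfloor}\xi_i^2$, so $m/W$ is eventually bounded in $L^2$. The denominator in (7) is thus asymptotic to $m^{-1/2}$. The numerator equals
$$\mathbb E\Big[(1-\xi^2)\,W^{-1/2}\big((1+\xi^2/W)^{-3/2}-1\big)\Big].$$
By uniform integrability, it is asymptotic to $-\frac32m^{-3/2}\,\mathbb E[(1-\xi^2)\xi^2]=3m^{-3/2}$. Hence $\kappa\sim3/m$. ∎

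### A.6 Proof of Theorem 2

Fix $(s,a)$, with outcome $(\zeta,y)$ and rate $\lambda$. For a table $Q$ with $V=\max_aQ$, the TD error is $X=f+Kx/N$. Here $K$ is binomial with parameters $N$ and $\lambda\delta t$, and
$$f=r\,\delta t+\gamma^{\delta t}V(s)-Q(s,a),\qquad x=\zeta+\gamma^{\delta t}(V(y)-V(s)).$$
We claim that if $f/\delta t\to f_0$ and $x\to x_0$, then
$$\mathbb EG_X(X)/\delta t\to f_0+\lambda_\tau x_0. \tag{16}$$

Since $w/\delta t^2\ge m\varepsilon^2\to\infty$, we have $G(f)/\delta t\to f_0$. So the left side of (16) is $f_0+N\lambda\,G(x_0/N)+o(1)$. This proves the claim if $\lambda x_0=0$.

Otherwise put $\theta=N\lambda\tau$. The indices $i\ge1$ of batches with an event, divided by $m$, converge to a Poisson process $t_1<t_2<\cdots$ of intensity $\theta$. In (4), indices beyond $Lm$ contribute $O(e^{-L})$ in mean. The damping, the negative indices, and batches with no event or several events contribute $o(1)$ in probability. Therefore $w$ tends in law to $(x_0/N)^2S$, where $S=\sum_le^{-t_l}$.

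Write $S=e^{-t_1}(1+S')$, with $S'$ an independent copy of $S$. Then
$$\frac{\mathbb E(1+S)^{-1/2}}{\mathbb ES^{-1/2}}=\frac1{\mathbb Ee^{t_1/2}}=\Big(1-\frac1{2\theta}\Big)_+.$$
The numerator of $G(x_0/N)$ in (4) converges by boundedness. If $\theta\le\frac12$, the denominator tends to infinity by Fatou's lemma.

If $\theta>\frac12$, let $i_1$ be the first positive index with an event, so that $w\ge c\,b^{i_1}$. This index is geometric, and $\mathbb E\,b^{-\beta i_1}\to\theta/(\theta-\beta)$ for $\frac12<\beta<\theta$. Hence $w^{-1/2}$ is uniformly integrable. In both cases $NG(x_0/N)\to x_0(1-\frac1{2\theta})_+$, which proves (16).

Now take envelope pairs bounded by $M$. Pass to a subsequence on which $\overline V\to\overline u$, $\underline V\to\underline u$, and all the tables $Q^\pm$ converge.

For an action maximizing $\overline Q(s,\cdot)$, the table $Q^+$ has $V(s)=Q^+(s,a)=\overline V(s)$. So $f_0=r-\rho\overline u(s)$ and $x_0\le\zeta+\overline u(y)-\overline u(s)$. By (9) and (16), $\overline u$ is a subsolution of the Bellman equation with rates $\lambda_\tau$.

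For any action, the table $Q^-$ has $Q^-(s,a)\le\underline V(s)\le V(s)$. So $f\ge r\,\delta t-(1-\gamma^{\delta t})\underline V(s)$. Since $h(X)\le0$, Lemma 2 applied to $-X$ gives $f\le C\delta t$. Hence $V(s)=\underline V(s)+O(\delta t)$. Along a further subsequence, $f_0\ge r-\rho\underline u(s)$ and $x_0\ge\zeta+\underline u(y)-\underline u(s)$. By (9) and (16), $\underline u$ is a supersolution.

Lemmas 4 and 5 conclude as before. ∎

### A.7 Proof of Theorem 3

Write $\phi_i=\phi(s_i,a_i)$ and $z_i=\phi_i\,\Sigma(s_i,a_i)^\top\nabla V(s_i)$. By (14), Proposition 1 applies with $Y=X$ and
$$Z_{\delta t}=Z=\frac1N\sum_iz_i\cdot B^{(i)}_1,\qquad T=\frac1N\sum_i\phi_i\Big(\mathcal R(s_i,a_i)+\sum_{j,k}D_jD_kV(s_i)\,I^{(i)}_{jk}\Big).$$
Here $\Lambda=N\mathbb E_\mu\lambda$ and $\Lambda\mathbb E\,\Xi=\mathbb E_\mu[\phi\,\mathcal I_aV]$. The bound $|\mathbb EG(X)|\le C\delta t$ follows from (11). Either $Z=0$ almost surely or $\mathbb P(Z\ne0)>0$, so (c) applies when $m\to\infty$.

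Regime 2 follows from (a) and (c). Regime 3 follows from (c), and from (b) applied to both $X$ and $-X$.

In regime 1, parts (a) and (d) give the limit $\mathbb E[g(Z)T]$. Condition on the sampled pairs, and use (15) with $e_i=z_i/(\sum_l|z_l|^2)^{1/2}$. By exchangeability, we obtain the stated formula with
$$\omega(s_1,a_1)=\mathbb E[g(Z)\mid s_1,a_1],\qquad(\omega\vartheta)(s_1,a_1)=\mathbb E\big[|e_1|^2(1-\xi^2)\,g(Z)\mid s_1,a_1\big].$$
Given the pairs, $Z$ is a positive multiple of the standard Gaussian $\xi$. The function $g$ is positive and strictly decreasing in $|z|$, with $g(0)=1$. Hence $0<\omega<1$ and $0<\vartheta<1$. Neither function involves $\lambda$ or $\nu$. ∎
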